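\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ep}{\epsilon}
\newcommand{\lm}{\lambda}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\non}{\mathrm{non}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The Exact Price of Sample Reuse\\ in Robust Estimation of Mean Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much accuracy is lost when one sample is reused to estimate the mean of a bounded simulation output under a whole family of distributions. For every family and all $m\ge n$, reweighting $m$ i.i.d.\ simulations gives a uniform error at most $C\ln(2m)/\ln(2m/n)$ times that of the best adaptive algorithm with $n$ simulations, where $C$ is absolute. This factor is optimal up to a constant for all $m$ and $n$, even among arbitrary non-adaptive algorithms. The same function gives the maximal gain of adaption in the randomized approximation of linear operators on a sup-norm ball from function values.
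\end{abstract}

\section{Introduction}

Consider a simulation output $q(V,\Delta)$, where $V$ has a known distribution and the distribution $P$ of the uncertainty $\Delta$ is only known to lie in a family $\PP$. A robustness analysis asks for the function $\M(P)=\E_P[q(V,\Delta)]$, $P\in\PP$, from which the bounds $\underline{\M}=\inf_P\M(P)$ and $\overline{\M}=\sup_P\M(P)$ are read off.

For radially decreasing densities, Barmish and Lagoa \cite{BL} reduced the family to the uniform distributions on nested balls. Chen, Zhou and Aravena \cite{CZA} showed that simulations can be shared among these balls at a cost that stays bounded as the grid of radii is refined. Chen \cite{Chen} identified a Poisson law for this cost. In such a scheme the simulation points are fixed without looking at any value of $q$, and each value serves many distributions. This raises two questions. Does sample reuse work for families with no nested structure? How much better could an algorithm do by steering its simulations according to what it has seen?

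We answer both questions for bounded $q$. If an arbitrary algorithm is given $n$ simulations and sample reuse is given $m\ge n$, then the largest possible ratio of their optimal errors is, up to absolute constants,
\[
\Phi(n,m)=\frac{\ln(2m)}{\ln(2m/n)}=1+\frac{\ln n}{\ln(2m/n)} .
\]
Neither the size of the family nor the dimension of the uncertainty enters.

Reuse through likelihood ratios has been developed by Feng and Staum \cite{FSt} and Feng and Song \cite{FSo}. Beh and Morio \cite{BM} characterize the best importance density for several expectations. These works design or optimize estimators within a given class, whereas our comparison is with all algorithms. In information-based complexity such a comparison is known as the adaption problem. For deterministic algorithms and linear problems, adaption gains at most a factor two \cite{GM}. For randomized algorithms, Heinrich \cite{H} found gains of a power of $n$ when the inputs form an $L_p$ ball with $2<p<\infty$. Krieg, Novak and Ullrich \cite{KNU} bounded the gain for arbitrary linear measurements and singled out the case of function values as an open problem. Our results determine the gain of adaption for function values when the inputs form a sup-norm ball.

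Section 2 describes the algorithms and the sample reuse estimators. Section 3 bounds the error of sample reuse by that of any algorithm. Section 4 shows that the bound is attained and extends it to linear operators. Section 5 concludes, and the appendices contain the proofs. The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Sample Reuse}

Let $\PP$ be any nonempty family of probability measures on a measurable space $\X$. We take $V$ uniform on $[0,1]$, so that it represents the random seed of the simulator. For an unknown measurable $q:[0,1]\times\X\to[-1,1]$, put
\[
\M(P)=\int_\X\int_0^1 q(v,x)\,dv\,P(dx).
\]
A \emph{simulation} evaluates $q$ at one pair $(v,x)$. An algorithm chooses the pairs by measurable rules, possibly at random and depending on earlier values, and outputs a function $\widehat\M$ on $\PP$. Its error is
\[
\sup_q\ \E\sup_{P\in\PP}\bigl|\widehat\M(P)-\M(P)\bigr| ,
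\]
with outer expectation if necessary. This also bounds the error of the resulting estimates of $\underline\M$ and $\overline\M$. An algorithm is \emph{non-adaptive} if all pairs are chosen before any value is seen. The pairs may have any joint distribution, and the output may be any function of the data.

A \emph{sample reuse estimator} is a particularly simple non-adaptive algorithm. It is specified by a probability measure $\mu$ and weights $w_P\in L_1(\mu)$, of which only finitely many are distinct. It draws i.i.d.\ pairs $(V_i,X_i)$, with $V_i$ uniform and independent of $X_i\sim\mu$, and returns
\[
\widehat\M(P)=\frac1m\sum_{i=1}^m w_P(X_i)\,q(V_i,X_i).
\]
The weights need not be exact likelihood ratios. We write $e^\ad_m$, $e^\non_m$ and $e^\sr_m$ for the infimum of the error over all algorithms with at most $m$ simulations, over the non-adaptive ones, and over the estimators just displayed. Thus $e^\ad_m\le e^\non_m\le e^\sr_m$.

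The error of a sample reuse estimator can be assessed without reference to $q$. Let $\|\cdot\|_1$ be the total variation norm, equal to $1$ on probability measures, and let $\sigma_i$ be independent uniform signs. Define
\[
\beta=\sup_P\|P-w_P\mu\|_1,\qquad
\mathcal R=\E\sup_P\Bigl|\frac1m\sum_{i=1}^m\sigma_i w_P(X_i)\Bigr| .
\]

\begin{theorem}\label{basic}
The error of a sample reuse estimator lies between $\max\{\beta,\mathcal R\}$ and $\beta+2\mathcal R$.
\end{theorem}

This is a standard symmetrization argument, recalled in Appendix A.

\section{Bounds of Error}

Our main upper bound converts any algorithm into a sample reuse estimator.

\begin{theorem}\label{upper}
For every family $\PP$ and all integers $m\ge n\ge1$,
\[
e^\sr_m(\PP)\le C\,\Phi(n,m)\,e^\ad_n(\PP).
\]
\end{theorem}

The proof is given in Appendix B. Taking $m=n$ and using Theorem \ref{basic}, we obtain
\[
\frac{c}{\ln(2n)}\,\inf_{\mu,w}(\beta+\mathcal R)\ \le\ e^\ad_n(\PP)\ \le\ 2\inf_{\mu,w}(\beta+\mathcal R).
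\]
Hence adaptive sampling, correlated designs and nonlinear processing cannot improve the polynomial rate of convergence for any family.

The first step of the proof is to find $\mu$. We hide a signal in a bounded, nonlinear superposition of a Poisson number of other signals. An algorithm cannot concentrate on all of them at once. A minimax argument then gives one distribution $\mu$ such that the algorithm gains no more information about any hidden signal, up to constants, than $n$ samples from $\mu$ would give. The second step uses this limit on information to approximate the members of $\PP$ at about $\Phi(n,m)$ scales, each of which costs a constant multiple of $e^\ad_n$.

Hiding one instance among others is the idea of direct sum arguments in information complexity \cite{BJKS}. The passage from rate--distortion bounds for every prior to a single decomposition follows the approach of Liu and Zadik \cite{LZ} to Bernoulli processes. The clipped chain that we use is a variant of Talagrand's decomposition argument \cite{T}.

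\section{Gain of Adaption}

The factor in Theorem \ref{upper} cannot be reduced, even by leaving the class of sample reuse estimators.

\begin{theorem}\label{lower}
For all integers $m\ge n\ge1$ there is a finite family $\PP$ on a finite set such that
\[
e^\ad_n(\PP)\le \frac{C}{\Phi(n,m)},\qquad e^\non_m(\PP)\ge\frac1{12}.
\]
The first bound is achieved with two rounds of simulations. The second holds even if only the number $\overline\M$ is to be estimated.
\end{theorem}

The construction is given in Appendix C. Its adaptive algorithm samples on cosets, in the spirit of Goldreich and Levin \cite{GL}. Its lower bound uses soft covering with doubly exponential probability, an idea found in Cuff \cite{Cuff}.

Theorems \ref{upper} and \ref{lower} together give, uniformly in $m\ge n\ge 1$,
\[
\sup_\PP\frac{e^\sr_m(\PP)}{e^\ad_n(\PP)}\ \asymp\
\sup_\PP\frac{e^\non_m(\PP)}{e^\ad_n(\PP)}\ \asymp\ \frac{\ln(2m)}{\ln(2m/n)} .
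\]
With equal budgets the price of sample reuse has order $\ln n$. With $m=n(\ln n)^s$, for fixed $s>0$, it still has order $\ln n/\ln\ln n$. With $m=n^{1+\alpha}$, for fixed $\alpha\in(0,1]$ and large $n$, it has order $1/\alpha$. Polynomial oversampling is therefore both necessary and sufficient to match every adaptive algorithm within a constant factor.

The conclusion does not depend on the seed $V$ or on the positivity of the measures. Let $S$ be a linear operator from $\ell_\infty^N$ to a real normed space. Define $e^\ad_n(S)$ as the infimum of $\sup_{\|F\|_\infty\le1}\E\|\widehat{SF}-SF\|$ over randomized algorithms that read at most $n$ coordinates of $F$ exactly. Define $e^\non_n(S)$ in the same way for non-adaptive algorithms.

\begin{theorem}\label{operators}
For all $m\ge n\ge1$, all $N$ and all $S$,
\[
e^\non_{m+2n}(S)\le C\,\Phi(n,m)\,e^\ad_n(S).
\]
For all $m\ge n\ge1$ there is an $S$ with $e^\non_{m+2n}(S)\ge c$ and $e^\ad_n(S)\le C/\Phi(n,m)$.
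\end{theorem}

Appendix D contains the proof.

\section{Conclusion}

For bounded outputs, reweighting a single i.i.d.\ sample is optimal for every family of distributions up to the factor $\Phi(n,m)$, and no non-adaptive method has a better guarantee. The result counts simulations only, and gives no efficient procedure for computing $\mu$ and the weights. Also, the competitors in Theorem \ref{upper} estimate the whole function $\M$, as in \cite{CZA,Chen}. That theorem makes no claim about competitors that seek only its extreme values.

\appendix

\section{Proof of Theorem 1}

We use symmetrization and the contraction principle \cite[Lemma 6.3, Theorems 4.4 and 4.12]{LT} in the following forms. The expected supremum of the absolute value of a centered empirical process is at most twice its Rademacher average. Multiplying the summands by fixed numbers in $[-1,1]$ does not increase a Rademacher average. Replacing the functions by their absolute values at most doubles it.

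Functions $q$ that do not depend on $v$ give the lower bound $\beta$, by Jensen's inequality. The function $q(v,x)=\operatorname{sign}(v-\frac12)$ gives the lower bound $\mathcal R$. For any $q$, the bias is at most $\beta$, and the centered part contributes at most $2\mathcal R$. \qed

\section{Proof of Theorem 2}

We first pass to a finite problem. Let $\Y$ be a finite set, and let $A\subset\mathbb R^\Y$ be finite with $A=-A$. A \emph{coin algorithm} faces an unknown $F\in[-1,1]^\Y$. A toss at $x\in\Y$ returns a fresh sign with mean $F(x)$. The algorithm outputs numbers $y(a)$, and its error is
\[
\sup_F\ \E\max_{a\in A}\Bigl|y(a)-\sum_x a(x)F(x)\Bigr| .
\]

\begin{lemma}\label{coin}
Let $(C_x)_{x\in\Y}$ be a finite measurable partition of $\X$, let $\PP_0\subset\PP$ be finite, and let $A=\{\pm(P(C_x))_x:P\in\PP_0\}$. An algorithm for $\PP$ with $n$ simulations and error less than $\ep$ yields a coin algorithm with at most $n$ tosses and error less than $\ep$. Non-adaptivity is preserved.
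\end{lemma}

\begin{proof}
Divide $[0,1]$ into $k$ equal intervals. On each product of an interval with a cell $C_x$, let $q$ be an independent sign with mean $F(x)$. The algorithm can be run on this $q$ by tossing a coin whenever a new product is visited. If $\bar q(x)$ is the average of the $k$ signs over $C_x$, then $\E\max_x|\bar q(x)-F(x)|\le|\Y|/\sqrt k$. Take $k$ large.
\end{proof}

In Lemmas \ref{hide}--\ref{finite}, $A$ is an arbitrary finite symmetric set, and we fix a coin algorithm with at most $n$ tosses and error at most $\ep$, where $\ep>0$. Let $\mathbb P_F$ be the law of its record, which consists of its internal randomness and the tosses. Write $[t]_\lm$ for the point of $[-\lm,\lm]$ nearest to $t$.

A \emph{mask} is a random family $\psi=(\psi_x)_{x\in\Y}$ of nondecreasing $1$-Lipschitz maps from $[-1,1]$ to $[-\frac12,\frac12]$ such that, for each $x$,
\begin{equation}\label{slope}
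\Pr\bigl\{|\psi_x(s)-\psi_x(0)|\ge |s|/18\ \text{ for all } s\bigr\}\ge\tfrac34 .
\end{equation}
For $f\in[-1,1]^\Y$, write $\psi(f)=(\psi_x(f(x)))_x$ and
\[
\kappa(f)=\E\,\KL\bigl(\mathbb P_{\psi(f)}\,\|\,\mathbb P_{\psi(0)}\bigr),
\]
where $\KL$ is the Kullback--Leibler divergence.

\begin{lemma}\label{hide}
There are a mask and a strictly positive probability vector $\mu$ such that
\[
\kappa(f)\le 7n\sum_x\mu(x)f(x)^2+\tfrac1{100}\qquad\text{for all } f\in[-1,1]^\Y .
\]
\end{lemma}

\begin{proof}
Let $N_x(F)$ be the expected number of tosses at $x$. It is a polynomial in $F$, and $\sum_xN_x(F)\le n$. For $F,F'\in[-\frac12,\frac12]^\Y$, the chain rule expresses $\KL(\mathbb P_F\|\mathbb P_{F'})$ as the sum of the divergences of the individual coins, weighted by $N_x(F)$. It is therefore continuous in $(F,F')$, and the chi-square bound gives
\begin{equation}\label{chain}
\KL(\mathbb P_F\|\mathbb P_{F'})\le\tfrac43\sum_xN_x(F)\,(F(x)-F'(x))^2 .
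\end{equation}

Fix a finite set $\mathcal G\subset[-1,1]^\Y$ and a distribution $\pi$ on it. Put $v=\max_x\E_\pi f(x)^2$. We claim that some mask satisfies
\begin{equation}\label{prior}
\E_\pi\kappa(f)\le\tfrac{16}{5}\,nv .
\end{equation}
If $v=0$, take $\psi_x(s)=s/2$. Otherwise let $\Lambda=\pi/(16v)$. Form a multiset $\omega$ by taking, independently for each $f\in\mathcal G$ and each sign, a Poisson number with mean $\Lambda(f)$ of copies of $\pm f$. Define, coordinatewise,
\[
S_\omega=\sum_{g\in\omega}g,\qquad U_\omega=\sum_{g\in\omega}g^2,\qquad
F_\omega=\frac12\Bigl[\frac{4S_\omega}{16+U_\omega}\Bigr]_1 .
\]
Let $\psi_x(s)=\frac12[r(s)]_1$, where
\[
r(s)=\frac{4(S_\omega(x)+s)}{16+U_\omega(x)+s^2},\qquad
r'(s)=\frac{4-2s\,r(s)}{16+U_\omega(x)+s^2}.
\]
Then $\psi(0)=F_\omega$ and $\psi(f)=F_{\omega+f}$, where $\omega+f$ has one more copy of $f$. The numerator of $r'$ lies in $[2,6]$ whenever $|r|\le1$. Hence $0\le\psi_x'\le3/(16+U_\omega(x))$ almost everywhere. If $|S_\omega(x)|\le1$ and $U_\omega(x)\le1$, there is no clipping and $\psi_x'\ge1/18$. Since $\E S_\omega(x)^2=\E U_\omega(x)\le1/8$, condition (\ref{slope}) holds.

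By (\ref{chain}), $\kappa(f)\le\E\,G(f,\omega+f)$, where
\[
G(g,\omega)=12\sum_xN_x(F_\omega)\frac{g(x)^2}{(15+U_\omega(x))^2}.
\]
A Poisson variable $Z$ with mean $\lm$ satisfies $\lm\E h(Z+1)=\E Zh(Z)$. Consequently
\[
\sum_f\Lambda(f)\kappa(f)\le\E\sum_{g\in\omega}G(g,\omega)
=12\,\E\sum_xN_x(F_\omega)\frac{U_\omega(x)}{(15+U_\omega(x))^2}\le\frac n5 ,
\]
because $u/(15+u)^2\le1/60$. This proves (\ref{prior}).

Now consider the functions $f\mapsto\kappa(f)-\frac{16}5n\sum_x\mu(x)f(x)^2$, as the mask and the probability vector $\mu$ vary. They form a convex set, since masks can be mixed. For every $\pi$ on $\mathcal G$, one of them has nonpositive average, by (\ref{prior}) with $\mu$ a point mass. The separation theorem in $\mathbb R^{\mathcal G}$ gives one that is below $1/200$ on all of $\mathcal G$. These functions have a common modulus of continuity. If $\mathcal G$ is a fine enough net, the chosen function is therefore below $1/100$ on the whole cube. Finally, replace $\mu$ by its average with the uniform vector.
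\end{proof}

Fix this mask and this $\mu$, and let $\nu=n\mu$. Until the end of Lemma \ref{finite}, inner products and norms are taken with respect to $\nu$, and each $a\in A$ is identified with its density with respect to $\nu$. The coin algorithm thus estimates $\ip aF$. We use Huber's function
\[
h_\lm(t)=\max_{|s|\le1}\Bigl(st-\frac{\lm s^2}2\Bigr),\qquad h_\lm'(t)=\frac{[t]_\lm}\lm,\qquad
H_\lm(u)=\int h_\lm(u)\,d\nu .
\]

\begin{lemma}\label{top}
$H_\ep(a)\le C\ep$ for every $a\in A$.
\end{lemma}

\begin{proof}
Let $f\in[-1,1]^\Y$ satisfy $af\ge0$ pointwise, and suppose first that $\|f\|_2^2\le1/700$. Then $\kappa(f)\le1/50$. By Pinsker's inequality, the probability of an event determined by $\psi$ and the record changes by at most $1/10$ when the input changes from $\psi(0)$ to $\psi(f)$. Run the algorithm on $\psi(f)$. By Markov's inequality and (\ref{slope}), the events
\[
|y(a)-\ip a{\psi(f)}|\le10\ep,\qquad |y(a)-\ip a{\psi(0)}|\le10\ep,\qquad
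\ip a{\psi(f)-\psi(0)}\ge\frac{\ip af}{36}
\]
fail with probabilities at most $1/10$, $1/5$ and $1/2$. They can therefore occur together, so $\ip af\le720\ep$. Scaling removes the restriction on the norm and gives $\ip af\le720\ep(1+27\|f\|_2)$. The lemma follows because $H_\ep(a)$ is the maximum of $\ip af-\ep\|f\|_2^2/2$ over such $f$.
\end{proof}

Let $T=2\sqrt{m/n}$, and let $D\ge1$ be the least integer with $T^D\ge n$. Then $D\le2\Phi(n,m)$. Put $\lm_0=\infty$ and $\lm_j=\ep T^{1-j}$ for $j\ge1$, and define
\[
\varphi_j(t)=\frac{[t]_{\lm_j}\,[t]_{\lm_{j+1}}}{\lm_{j+1}},\qquad j\ge0 .
\]
We write $I(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{scales}
For every random element $a$ of $A$ there are random vectors $b_1,\dots,b_D$, each jointly distributed with $a$, such that
\[
\E\int\varphi_j(a-b_j)\,d\nu\le100\ep\quad(1\le j\le D),\qquad
\sum_{j=1}^D\lm_jI(a;b_j)\le CT^2D\ep .
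\]
\end{lemma}

\begin{proof}
Let $c_0=1/40000$ and $\theta_j=c_0\lm_j/T^2$. Define
\[
\rho_j=\inf_b\bigl\{\E H_{\lm_j}(a-b)+\theta_jI(a;b)\bigr\},
\]
where $b$ ranges over random vectors jointly distributed with $a$. Choose $b_j$ within $\theta_j$ of this infimum. Fix $j$ and write
\[
b=b_j,\qquad g=[a-b]_{\lm_j},\qquad f=\frac{[a-b]_{\lm_{j+1}}}{\lm_{j+1}},\qquad
B=\E\ip gf,\qquad K=\E\|f\|_2^2 .
\]
The first assertion is that $B\le100\ep$. Note that $\lm_{j+1}K\le B$.

Draw $\psi$ independently of $(a,b)$, run the algorithm on $\psi(f)$, and let $W$ consist of $\psi$ and the record. Comparing with the law of $W$ on input $\psi(0)$ gives $I(a;W\mid b)\le\E\kappa(f)\le7K+1$. Let $\bar g=\E[g\mid b,W]$. Since $h_\lm'$ is $1/\lm$-Lipschitz,
\[
\E H_{\lm_j}(a-b-\bar g)\le\E H_{\lm_j}(a-b)-\frac{\E\|\bar g\|_2^2}{2\lm_j}.
\]
Also $I(a;b+\bar g)\le I(a;b)+7K+1$. The choice of $b$ therefore forces
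\begin{equation}\label{incomp}
\E\|\bar g\|_2^2\le2\lm_j\theta_j(7K+2)=2c_0\lm_{j+1}^2(7K+2).
\end{equation}

Put $d=\psi(f)-\psi(0)$. Then $|d|\le|f|$ and $gd\geq 0$. By (\ref{slope}) and the independence of $\psi$, we have $\E\ip gd\ge B/24$. Given $(b,W)$, both $(a-g)(x)$ and $d(x)$ are nondecreasing functions of $a(x)$, so their conditional covariance is nonnegative. Let $a'$ be a conditionally independent copy of $a$ given $(b,W)$. Then
\[
\E\ip{g-\bar g}d\le\E\ip{a-a'}d=\E\ip{a-a'}{\psi(f)}\le2\ep+\E[y(a)-y(a')]=2\ep .
\]
Here we used the error bound of the algorithm and the fact that $\psi(0)$ and $y$ are functions of $W$. With (\ref{incomp}) and the Cauchy--Schwarz inequality, this gives
\[
\frac B{24}\le2\ep+\lm_{j+1}\sqrt{2c_0K(7K+2)}\le2\ep+4\sqrt{c_0}\,\lm_{j+1}(K+1)\le2\ep+\frac{B+\ep}{50}.
\]
Thus $B\le100\ep$.

Next, $h_{\lm_{j+1}}-h_{\lm_j}\le\varphi_j$. Indeed, for $|t|\le\lm_j$ we have $h_{\lm_{j+1}}(t)\le th'_{\lm_{j+1}}(t)=\varphi_j(t)$, and for $|t|>\lm_j$ the difference is at most $\lm_j/2$. Using $b_j$ as a competitor in $\rho_{j+1}$, and noting that $\theta_{j+1}\le\theta_j/2$, we get
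\[
\rho_{j+1}\le\rho_j+101\ep-\tfrac12\theta_jI(a;b_j).
\]
Sum over $j$. We have $\rho_{D+1}\ge0$, and $\rho_1\le C\ep$ by Lemma \ref{top}, so the second assertion follows.
\end{proof}

Let $\xi=(X_i,\sigma_i)_{i\le m}$ consist of independent samples from $\mu$ and independent uniform signs, and put $Z(g)=\frac nm\sum_i\sigma_ig(X_i)$.

\begin{lemma}\label{finite}
There are functions $g_a$, $a\in A$, with
\[
\E\max_{a\in A}\bigl\{\|a-g_a\|_1+|Z(g_a)|\bigr\}\le C\,\Phi(n,m)\,\ep .
\]
Thus the weights $w_a=ng_a$ satisfy $\beta+\mathcal R\le C\,\Phi(n,m)\,\ep$.
\end{lemma}

\begin{proof}
Let $a$ be a random element of $A$, coupled with $\xi$ in any way. Take the $b_j$ from Lemma \ref{scales}, conditionally independent of each other and of $\xi$ given $a$. Put $b_0=0$, $u_j=a-b_j$, and
\[
z_j=[b_j-b_{j-1}]_{2\lm_j}=[u_{j-1}-u_j]_{2\lm_j},\qquad z=\sum_{j=1}^Dz_j .
\]
Since $\varphi_0\le2h_\ep$, Lemmas \ref{top} and \ref{scales} give $\E\int\varphi_j(u_j)\,d\nu\le C\ep$ for $0\le j\le D$. We claim that, pointwise,
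\begin{equation}\label{bias}
|a-z|\le\lm_{D+1}+7\sum_{j=0}^D\varphi_j(u_j).
\end{equation}
If $|u_j|\le\lm_{j+1}$ for all $j$, nothing is clipped and $a-z=u_D$. Otherwise let $j$ be the first index with $|u_j|>\lm_{j+1}$. Then $\varphi_j(u_j)=\min\{|u_j|,\lm_j\}\ge\lm_{j+1}$. The quantity $a-\sum_{i\le j}z_i$ equals $u_j$ if $|u_j|\le\lm_j$. If not, it equals $u_{j-1}-z_j$ and has absolute value at most $3\lm_j$. The later terms total at most $4\lm_{j+1}$ in absolute value. This proves (\ref{bias}). Since $n\lm_{D+1}\le\ep$, we obtain $\E\|a-z\|_1\le CD\ep$.

To bound $\E Z(z)$, observe that $|z_j|\le2|[u_{j-1}]_{\lm_j}|+2|[u_j]_{\lm_j}|$, whence
\[
z_j^2\le8\lm_j\bigl(\varphi_{j-1}(u_{j-1})+\varphi_j(u_j)\bigr).
\]
For a fixed $g$ with $|g|\le2\lm$, the bound $\cosh t\le1+t^2$ on $[-1,1]$ gives
\[
\E\exp\Bigl\{\frac m{2\lm n}\Bigl(Z(g)-\frac{\|g\|_2^2}{2\lm}\Bigr)\Bigr\}\le1 .
\]
The Donsker--Varadhan inequality says that if $\E e^{G(\xi,g)}\le1$ for each fixed $g$, then $\E G(\xi,g)\le I(\xi;g)$ for random $g$. Conditional independence gives $I(\xi;z_j)\le I(a;b_{j-1})+I(a;b_j)$. Hence
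\[
\E Z(z_j)\le C\ep+\frac{2n\lm_j}m\bigl(I(a;b_{j-1})+I(a;b_j)\bigr).
\]
As $T^2n/m=4$, Lemma \ref{scales} yields $\E Z(z)\le CD\ep$. For $g_a=\E[z\mid a]$, Jensen's inequality and conditional independence now give
\[
\E\bigl[\|a-g_a\|_1+Z(g_a)\bigr]\le CD\ep .
\]

The left side is convex and continuous in $(g_a)_{a\in A}$. It is linear in the joint law of $(a,\xi)$, which ranges over a polytope. By the minimax theorem, one choice of $(g_a)$ satisfies this bound for all couplings, with a larger constant. That is, $\E\max_a\{\|a-g_a\|_1+Z(g_a)\}\le CD\ep$. By symmetry and convexity, the bound survives the replacement of $g_a$ by $(g_a-g_{-a})/2$. After this replacement, the maximum over $\pm a$ supplies the absolute value.
\end{proof}

We can now finish the proof of the theorem. Let $\ep>e^\ad_n(\PP)$, let $\PP_0\subset\PP$ be finite, and let $\pi$ be the average of its members. Choose a finite partition into cells of positive $\pi$-measure on which every density $dP/d\pi$, $P\in\PP_0$, has essential oscillation at most $\ep$. Apply Lemmas \ref{coin} and \ref{finite}. Sample a cell from the resulting $\mu$, and then a point from $\pi$ conditioned on that cell. This adds at most $\ep$ to the bias. Thus every finite subfamily has an estimator with $\beta,\mathcal R\le R$, where $R=C\Phi(n,m)\ep$.

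Suppose that such a subfamily is $11R$-separated in total variation. By symmetrization and contraction,
\[
\E\max_{w,w'}\Bigl|\frac1m\sum_i|w-w'|(X_i)-\int|w-w'|\,d\mu\Bigr|\le8R,
\]
where $w,w'$ range over its weights and the zero function. For some realization, the vectors $(w_P(X_i)/m)_{i\le m}$ are therefore $R$-separated in the ball of radius $1+9R$ of $\ell_1^m$. Their number is bounded in terms of $m$ and $R$. Hence $\PP$ has a finite $11R$-net. Take the estimator for this net, and give each $P$ the weight of a nearest net point. By Theorem \ref{basic}, the error is at most $14R$. Let $\ep$ decrease to $e^\ad_n(\PP)$. \qed

\section{Proof of Theorem 3}

If $\Phi(n,m)$ is at most a given constant, take all point masses on a set of $10m$ points. The zero estimate has error $1$. A non-adaptive algorithm sees the same data for $q=0$ and for the indicator of a uniformly random point with probability at least $0.9$. Its error for $\overline\M$ is therefore at least $0.45$. We may thus assume that $\Phi(n,m)$, and hence $n$, exceeds a large absolute constant.

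\subsection*{The family}

Let $L$ be the least power of two with $L\ge10^5m/n$. Let $D$ be the largest integer with $Q:=L^D\le n^{1/10}$. Then
\[
D\ge\max\{2,c\,\Phi(n,m)\},\qquad m\le n^{1.1},\qquad 8^D\le Q .
\]
Let $\F$ be the field with $Q$ elements. For $1\le k\le D$, fix $B_k\subset\F$ of density $p_k=L^{k-1}/Q$. Note that $\sum_kp_k\le1/4$ and $mp_k\ge n^{0.9}$.

Form a forest with levels $0,\dots,D$. It has $n^3$ roots, called \emph{keys}, and each node of level $k-1$ has $\lceil e^{10mp_k}\rceil$ children. Level $k\ge1$ has at most $e^{30mp_k}$ nodes, and there are at most $e^m$ nodes in all. Give the nodes distinct \emph{labels} in $\F^{n^2}$, each with first coordinate $1$. Any two labels are linearly independent.

The space $\X$ is a product of copies of $\F^{n^2}$, called \emph{blocks}. There is a block $0$, and there is a block $(U,j)$ for every set $U$ of at most $n^{1/4}$ keys and every $1\le j<D$. Let $\mu_0$ be uniform on $\X$. To each node $w$ of level $k\ge1$ attach a vector $\gamma_w\in\X$ as follows.
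\begin{itemize}
\item Block $0$ holds the label of the key of $w$.
\item If this key is in $U$, block $(U,j)$ holds the label of the ancestor of $w$ at level $\max\{k-j,0\}$.
\item All other entries are chosen uniformly and independently, once and for all.
\end{itemize}
Let $S_w=\{x:\gamma_w\cdot x\in B_k\}$. The family has one member for each path $w_0,\dots,w_D$ from a key to a leaf, namely the average of the uniform distributions on $S_{w_1},\dots,S_{w_D}$.

Put $f(x)=\E q(V,x)$ and $\phi_k=1_{B_k}/p_k-1$. For the member $P$ associated with a path,
\begin{equation}\label{path}
\M(P)=\int f\,d\mu_0+\frac1D\sum_{k=1}^D\alpha_{w_k},\qquad
\alpha_w=\int f(x)\,\phi_k(\gamma_w\cdot x)\,\mu_0(dx),\qquad|\alpha_w|\le2 .
\end{equation}

\subsection*{The adaptive algorithm}

This part holds for every outcome of the random entries. The idea is that a large coefficient $\alpha_w$ reveals the key of $w$. Once the key is known, the same coefficient reveals a close ancestor of $w$.

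\begin{lemma}\label{detect}
Fix a block and $1\le j\le D$. There is a non-adaptive experiment with at most $n2^{-j-1}$ simulations that has the following property. Let $1\le k\le D$, and let $\mathcal C$ be a fixed set of labels with $\ln|\mathcal C|\le np_k8^{-j}/400$. From the data one can compute a list which, with probability at least $1-1/n$, has at most $16Q^2$ elements and contains every label in $\mathcal C$ that occupies the given block of $\gamma_w$ for some node $w$ of level $k$ with $|\alpha_w|\ge2^{-j}$.
\end{lemma}

\begin{proof}
Let $t=\lfloor\sqrt n\rfloor$ and $b=\lfloor n2^{-j-1}/t\rfloor$, so that $tb\ge n2^{-j-2}$. Independently, draw $x_1,\dots,x_t$ from $\mu_0$ and uniform vectors $z_{ri}$ supported on the block, for $r\le t$ and $i\le b$. Observe $Y_{ri}=q(V_{ri},x_r+z_{ri})$ with fresh seeds. Write $\eta=2^{-j}$, $p=p_k$ and $\phi=\phi_k$. For $\ell\in\mathcal C$ define
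\[
T_\ell=\frac1t\sum_r\max_{o\in\F}\Bigl|\frac1b\sum_iY_{ri}\,\phi(o+\ell\cdot z_{ri})\Bigr|,\qquad
\tau_\ell(x)=\max_{o\in\F}\bigl|\E_z f(x+z)\phi(o+\ell\cdot z)\bigr|,
\]
and $\bar\tau_\ell=t^{-1}\sum_r\tau_\ell(x_r)$. The list consists of the labels with $T_\ell\ge\eta/2$.

For any offsets $o_\ell$, the variables $\phi(o_\ell+\ell\cdot z)$ are centered and pairwise independent, with variance at most $1/p$. Bessel's inequality gives $\sum_\ell\tau_\ell(x)^2\le1/p$ for every $x$. Therefore
\begin{equation}\label{bessel}
\sum_\ell\bar\tau_\ell^{\,2}\le1/p,\qquad\sum_\ell(\E\bar\tau_\ell)^2\le1/p .
\end{equation}

Condition on the $x_r$. Then $|T_\ell-\bar\tau_\ell|$ is at most the maximum of $(2Q)^t$ averages, one for each choice of an offset and a sign for every $r$. Each is an average of $tb$ independent centered variables, bounded by $2/p$ and with variance at most $1/p$. By Bernstein's inequality,
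\[
\Pr\Bigl\{\max_\ell|T_\ell-\bar\tau_\ell|>\eta/4\Bigr\}\le|\mathcal C|\,(2Q)^t\exp(-np8^{-j}/160)\le\frac1{2n},
\]
since $np8^{-j}\ge n/Q^2\ge n^{0.8}$. Outside this event, (\ref{bessel}) bounds the size of the list by $16/(p\eta^2)\le16Q^2$.

Suppose that $\ell$ must be listed because of a node $w$. Taking $o=\gamma_w\cdot x$ shows that $\E\bar\tau_\ell\ge|\alpha_w|\ge\eta$. By (\ref{bessel}) there are at most $Q^2$ such labels. Since $0\le\tau_\ell\le2$, Hoeffding's inequality shows that they all satisfy $\bar\tau_\ell\ge3\eta/4$, except with probability $Q^2e^{-t\eta^2/32}\le1/(2n)$. They are then all listed.
\end{proof}

In the first round, run the experiment on block $0$ with $j=D$. For each $k$, take $\mathcal C$ to be the labels of the keys, and let $U$ be the set of all listed keys. When the lemma succeeds, $|U|\le16DQ^2\le n^{1/4}$. If $|U|>n^{1/4}$, output zero.

In the second round, for each $1\le j<D$, run the experiment with parameter $j$ on block $(U,j)$. For each $k>j$, take $\mathcal C$ to be the labels of level $k-j$. This is allowed because $30mp_kL^{-j}\le np_k8^{-j}/400$. \emph{Mark} all nodes listed in this round, together with their ancestors.

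These experiments use at most $n/2$ simulations. In the second round, also take $\lfloor n/2\rfloor$ independent simulations from $\mu_0$. Use their empirical means to estimate $\int f\,d\mu_0$ and the coefficients of the marked nodes. Estimate all other coefficients by zero, substitute in (\ref{path}), and clip to $[-1,1]$.

With probability at least $1-CD^2/n$, all lists are as in Lemma \ref{detect} and all these empirical means are accurate within $D^{-2}$. The latter follows from Hoeffding's inequality, since at most $n$ nodes are marked and the summands are bounded by $Q$. On this event, consider any path. If its key is not in $U$, then $|\alpha_{w_k}|<2^{-D}$ for all $k$. Otherwise let $i\ge1$ be its first unmarked level, if there is one. For $k>i$ we have $|\alpha_{w_k}|<2^{-(k-i)}$, since otherwise $w_i$ would have been listed. In either case the unmarked coefficients have absolute sum at most $3$. Hence $e^\ad_n\le C/D\le C/\Phi(n,m)$.

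\subsection*{The non-adaptive lower bound}

By the proof of Lemma \ref{coin}, which applies equally to the estimation of $\overline\M$, it suffices to consider non-adaptive coin algorithms on $\X$.

A \emph{design} is a sequence $x_1,\dots,x_m$ in $\X$. Let $x_i'$ be $x_i$ with block $0$ deleted. In the matrix with rows $x_i'$, choose by a fixed rule at most $m$ columns that span the column space $\mathcal V\subset\F^m$. Call a key \emph{hidden} if it belongs to none of the sets $U$ indexing the blocks of these columns. All but at most $mn^{1/4}$ keys are hidden.

Given a key, let $\gamma^*$ have its label in block $0$ and be uniform elsewhere. Then $(\gamma^*\cdot x_i)_{i\le m}$ is uniform on a coset of $\mathcal V$ determined by the key. Suppose that the key is hidden and $w$ lies below it. The random entries of $\gamma_w$ then include all the chosen columns. Thus the vectors $(\gamma_w\cdot x_i)_{i\le m}$, for these $w$, are independent and uniform on the same coset.

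For $J\subset\{1,\dots,m\}$, let $\mathbb Q_J$ be the law of $m$ independent signs with mean $1/2$ on $J$ and mean $0$ elsewhere. Put $I_k(\gamma)=\{i:\gamma\cdot x_i\in B_k\}$.

\begin{lemma}\label{cover}
The random entries can be fixed so that the following holds for every design, every $J$, every $1\le k\le D$, and every node $u$ of level $k-1$ whose key is hidden. If $w$ ranges over the $s$ children of $u$, then
\begin{equation}\label{soft}
\Bigl\|\frac1s\sum_w\mathbb Q_{J\cup I_k(\gamma_w)}-\E\,\mathbb Q_{J\cup I_k(\gamma^*)}\Bigr\|_1\le n^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the design, $J$ and $u$. The summands are independent copies of $\mathbb Q_{J\cup I_k(\gamma^*)}$. Group the indices with $x_i'\ne0$ into classes according to the line spanned by $x_i'$. Within a class, the values $\gamma^*\cdot x_i$ are uniform and are determined by one element of $\F$. Different classes are pairwise independent. The values for indices with $x_i'=0$ are deterministic.

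Write $I_k(\gamma^*)=I'\cup I''$, where $I''$ is the part lying in classes of size at most $\sqrt n$ and $I'$ is the rest. The set $I'$ takes at most $Q^{m/\sqrt n}\le e^{mp_k}$ values. Let $\mathbb Q$ be the uniform average of $\mathbb Q_{J\cup I'}$ over these values. The size of $I''$ has mean at most $mp_k$ and variance at most $\sqrt n\,mp_k$. By Chebyshev's inequality, $|I''|\le2mp_k$ except with probability $n^{-0.4}$. When this holds,
\[
\mathbb Q_{J\cup I_k(\gamma^*)}\le(3/2)^{2mp_k}e^{mp_k}\,\mathbb Q\le e^{2mp_k}\,\mathbb Q .
\]
Split each summand according to this event, and bound the variance of the density of the first part with respect to $\mathbb Q$. The left side of (\ref{soft}) then has expectation at most $e^{2mp_k}/\sqrt s+2n^{-0.4}\le3n^{-0.4}$.

Changing one child changes that side by at most $2/s$. By the bounded differences inequality, (\ref{soft}) fails with probability at most $\exp(-cs/\sqrt n)$, where $s\ge\exp(n^{0.9})$. The dimension of $\X$ is $\exp(O(n^{1/4}\ln n))$, so there are at most $\exp(\exp(n^{0.3}))$ choices of the design, $J$ and $u$. A union bound completes the proof.
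\end{proof}

Fix the entries in this way. Choose a uniform key, a uniform path below it, and independent copies $\gamma_1^*,\dots,\gamma_D^*$ of $\gamma^*$ for this key. Consider the two random inputs
\[
F=\tfrac12\,1\{x:\gamma_{w_k}\cdot x\in B_k\text{ for some }k\},\qquad
F^*=\tfrac12\,1\{x:\gamma^*_k\cdot x\in B_k\text{ for some }k\}.
\]
For $F$ we have $\overline\M=1/2$. With probability at least $1-De^mQ^{-n^2}$, no $\gamma_k^*$ equals any $\gamma_w$. Since their first coordinates are $1$, each $\gamma_k^*\cdot x$ is then uniform when $x$ is uniform on any $S_w$. In that case $F^*$ has $\overline\M\le\frac12\sum_kp_k\le1/8$.

For a fixed design and a hidden key, replace $\gamma_{w_k}$ by $\gamma_k^*$ in the order $k=D,\dots,1$. At step $k$, condition on $w_{k-1}$ and on $\gamma^*_{k+1},\dots,\gamma^*_D$. The other levels then contribute a fixed set $J$, so Lemma \ref{cover} applies. Averaging over the key, the laws of the tosses under the two inputs differ in norm by at most
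\[
Dn^{-1/4}+2mn^{1/4}/n^3=o(1).
\]
The same bound holds jointly with a random design and the other internal randomness. Under one of the two inputs, any estimate of $\overline\M$ is therefore wrong by at least $3/16$ with probability at least $1/2-o(1)$. Its error is at least $3/32-o(1)>1/12$. \qed

\section{Proof of Theorem 4}

At the cost of a factor two, we may assume that outputs lie in the range of $S$. Take such an algorithm with $n$ evaluations and error at most $\ep$, where $\ep>0$, and run it on a vector $\sigma$ of uniform signs. Call a coordinate \emph{heavy} if it is read with probability greater than $1/2$. There are at most $2n$ heavy coordinates. Let $\Y$ be the set of the others.

Let $E$ be the random set of unread coordinates. Given the record, the signs on $E$ are independent and uniform. By symmetry, $\E\|S(\sigma'1_E)\|\le\ep$ for an independent vector $\sigma'$ of uniform signs. Average over $E$ by Jensen's inequality. Since $\Pr\{x\in E\}\ge1/2$ on $\Y$, the contraction principle gives $\E\|S(\sigma'1_\Y)\|\le2\ep$.

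For $F$ in the unit ball and supported on $\Y$, let $G$ have independent signs with means $F(x)$ on $\Y$, and vanish elsewhere. Symmetrization gives $\E\|S(G-F)\|\le4\ep$. Running the algorithm on $G$ therefore estimates $SF$ from at most $n$ tosses with error at most $5\ep$.

Choose a finite symmetric set of functionals of norm at most one whose maximum is at least half the norm on the range of $S$. Let $A$ consist of their compositions with $S$, restricted to $\Y$. By Lemma \ref{finite} and the proof of Theorem \ref{basic}, $m$ i.i.d.\ evaluations of any input $F$ estimate all these functionals of $S(F1_\Y)$ with expected maximal error at most $C\Phi(n,m)\ep$. Take a point in the range of $S$ that best fits the estimates. It approximates $S(F1_\Y)$ with at most four times this error. Reading the heavy coordinates and adding their contribution proves the upper bound.

For the converse, take the family of Theorem \ref{lower} with $m+2n$ in place of $m$. Let $S$ map a function $q$, constant in $v$ on each of $k$ equal intervals, to the vector $(\M(P))_{P\in\PP}$ with the maximum norm. The adaptive upper bound holds for these functions. The lower bound, which passes through Lemma \ref{coin}, uses only such functions, so $e^\non_{m+2n}(S)\ge1/13$ for large $k$. Finally, $\Phi(n,m+2n)\ge c\,\Phi(n,m)$. \qed

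\end{document}
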